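# Mixed Robust/Average Submodular Load Balancing: Optimal Approximation Factors and Matching Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider partitioning $n$ items into $m$ blocks, each with its own monotone submodular cost, to minimize $(1-\lambda)$ times the largest cost plus $\lambda$ times the average cost. Wei, Iyer, Wang, Bai and Bilmes gave an $m$-approximation and showed that it is tight at $\lambda=0$. We show that it is tight for no other $\lambda$, and we determine the optimal factor in the value-oracle model.

For $m=o(\log n)$, the optimal factor is the value of a coupling problem for uniform random variables, and this holds for every symmetric norm of the costs. For the mixed objective, this value lies between $m/(1+\lambda)$ and $(m+\lambda)/(1+\lambda)$. It equals the former whenever that is an integer. For fixed $\lambda<1$ and $\log n\ll m\ll\sqrt{n/\log n}$, the optimal factor is $(1+o(1))(1-\lambda)m$. For all $m\le n$ and all $\lambda$, it is
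$$\Theta\big(\min\{m,\ (1-\lambda)m+\log n,\ \sqrt{n/\log n}\}\big).$$

## 1 Introduction

Clustering, image segmentation and load balancing all divide a set of items into blocks and then aggregate the costs of the blocks. Taking the largest cost guards against a single bad block, while taking the average measures overall quality. Wei et al. [1] proposed to interpolate between the two. Their minimization problem (Problem 2 in [1]) is
$$
\mathrm{OPT}=\min_{(A_1,\dots,A_m)}\Phi_\lambda\big(f_1(A_1),\dots,f_m(A_m)\big),
\qquad
\Phi_\lambda(y)=\bar\lambda\max_i y_i+\frac{\lambda}{m}\sum_{i=1}^m y_i. \tag{1}
$$
Here $0\le\lambda\le1$, $\bar\lambda=1-\lambda$ and $m\ge2$. The minimum is over ordered partitions of an $n$-element set $V$, with empty blocks allowed. Each $f_i$ is monotone and submodular, satisfies $f_i(\emptyset)=0$, and is given by a value oracle. We work in the *heterogeneous* setting, where the $f_i$ may differ.

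Wei et al. approximate (1) within a factor of $m$. That guarantee does not depend on $\lambda$, and their matching hardness result concerns only $\lambda=0$. We determine how the approximability depends on the mixture. Section 2 treats the robust case, Section 3 contains the main results on the mixed case, and Section 4 concludes. Proofs are in the Appendix.

### 1.1 Special Cases and Related Previous Work

**The robust case.** For $\lambda=0$, problem (1) is *submodular load balancing* (SLB). Svitkina and Fleischer [2] showed that its approximability is $\Theta(\sqrt{n/\log n})$ when all $f_i$ are equal. For heterogeneous costs they obtained $O(\sqrt{n\log n})$, and Goemans et al. [3] obtained $O(\sqrt n\log n)$. Wei et al. [1] proved that the factor $m$ is optimal when $m=o(\sqrt{n/\log n})$.

**The average case.** For $\lambda=1$, problem (1) is *monotone submodular cost allocation*. It admits the factor $H_n=\sum_{k\le n}1/k$, and it contains set cover [4, 5]. Mizutani [6] gave an $m/2$-approximation, building on Lovász's theorem on covers of partite hypergraphs [7]. For fixed $m$, that paper also proves a matching integrality gap and matching hardness under the Unique Games Conjecture.

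**The mixed case.** For $0<\lambda<1$ we know of two earlier guarantees, both from [1]. One is the factor $m$. The other combines a factor $\alpha$ for $\lambda=0$ with a factor $\beta$ for $\lambda=1$, as shown in Table 1. Even with $\alpha=m$ and Mizutani's $\beta=m/2$, this combination is no better than $m$ once $\bar\lambda\ge1/(m-1)$. Deng, Li and Rabani [8] study general symmetric norms of the loads, in a model where each load is itself a symmetric norm of job sizes.

| Case | Method | Factor |
|---|---|---|
| $\lambda=0$ | Sampling [2] | $O(\sqrt{n\log n})$ |
| $\lambda=1$ | [4, 5, 6] | $\min\{H_n,\ m/2\}$ |
| any $\lambda$ | GeneralLovászRound [1] | $m$ |
| any $\lambda$ | CombSlbSmp [1] | $\min\{\frac{m\alpha}{m\bar\lambda+\lambda},\ \beta(m\bar\lambda+\lambda)\}$ |
| any $\lambda$ | BudgetRound\* | $(1+\epsilon)\rho$, where $\frac m{1+\lambda}\le\rho\le\frac{m+\lambda}{1+\lambda}$ |
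| any $\lambda$ | CappedCover\* | $(\sqrt{\bar\lambda m}+\sqrt{\lambda H_n})^2$ |
| any $\lambda$ | SampleCover\* | $O(\sqrt{n/\log n})$ |
| $m\le c_\epsilon\ln n$ | Hardness\* | $(1-\epsilon)\rho$ |
| $m\le n$ | Hardness\* | $\Omega(\min\{m,\ \bar\lambda m+\log n,\ \sqrt{n/\log n}\})$ |

*Table 1: Bounds for heterogeneous instances of (1). An asterisk indicates a result of this paper.*

### 1.2 Our Contributions

Our main result replaces the factor $m$ of [1] by a factor $\rho$ that is optimal for every fixed $m$, and even for $m=o(\log n)$ (Theorems 2–4). For example, when $\lambda=1/2$ and $3$ divides $m$, we get $\rho=2m/3$. The result holds for every symmetric norm of the block costs. For the $\ell_p$ norm, the optimal factor is $m/\min\{m,p+1\}^{1/p}$. The known factors $m$ at $\lambda=0$ and $m/2$ at $\lambda=1$ are the two extreme cases.

We then treat larger $m$. The combination scheme of [1] with $\beta=H_n$ multiplies $\bar\lambda m$ by $\log n$, and we replace this product by a sum (Theorem 5). We also improve the bound of [2] for heterogeneous SLB by a factor of $\log n$ and extend it to every $\lambda$ (Theorem 1). The best of our three algorithms is optimal up to a constant for all $m\le n$ and all $\lambda$ (Theorem 6).

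Several ingredients come from earlier work:

- Rounding with coupled uniform variables goes back to Lovász [7] and is used in [6]. There the variables are thresholds on the fractional solution. We couple *cost budgets* instead, which lets us control a nonlinear objective.
- Our hard instances use the hidden-set functions of [2, 3] and follow the symmetry-gap approach [9]; see [10] for a recent quantitative version. Indexing items by integer vectors with a fixed sum is in the spirit of the hypergraph examples of [11].
- Covering by repeated calls to a bicriteria subroutine is the approach of [2]. We add a total-cost budget and exploit the shrinking ground set.

## 2 Robust Submodular Partitioning ($\lambda=0$)

**Notation.** An algorithm *achieves factor $\gamma$* if, on every instance, it returns a partition of cost at most $\gamma\,\mathrm{OPT}$ with probability at least $1/2$. Oracle values are rationals of polynomial bit length. Our lower bounds restrict only the number of queries. By monotonicity, it is enough for an algorithm to find sets $A_1,\dots,A_m$ that cover $V$.

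The Lovász extension of $f_i$ is $\tilde f_i(x)=\int_0^1 f_i(\{v:x(v)\ge\theta\})\,d\theta$. The relaxation
$$
L=\min\Big\{\sum_i\tilde f_i(x_i)\ :\ x_i\in[0,1]^V,\ \ \sum_i x_i(v)=1\text{ for all }v\Big\} \tag{2}
$$
can be solved in polynomial time [5, 6]. Every partition has total cost at least $L$. Also, for an optimal $x$, the sets $\{v:x_i(v)\ge1/m\}$ cover $V$ and each costs at most $mL$. Since the objective lies between the average cost and the largest cost,
$$
L/m\le\mathrm{OPT}\le mL. \tag{3}
$$
If $L=0$, these sets give an optimal solution, so we assume $L>0$.

**SampleCover:** We use the following result of Svitkina and Fleischer [2]. Let $f$ be nonnegative and submodular on $N$ elements, and suppose some $T$ has $|T|\ge w$ and $f(T)<b$. Then, with probability at least $1-\eta$ and in time polynomial in $N$ and $\log(1/\eta)$, one can find $S$ with $|S|\ge w/2$ and $f(S)\le5\sqrt{N/\ln N}\,b$.

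By doubling $b$, and searching exhaustively when $N$ is bounded, we obtain a procedure $\mathrm{SML}(f,R,w,b)$ for $b>0$. If some $T\subseteq R$ has $|T|\ge w$ and $f(T)\le b$, then with probability at least $1-\eta$ it returns $S\subseteq R$ with
$$
|S|\ge w/2,\qquad f(S)\le\alpha(|R|)\,b,\qquad\text{where }\alpha(N)=C\sqrt{N/\ln(eN)}.
$$
Here $C$ is an absolute constant, and $\alpha$ is nondecreasing. We say that a call *succeeds* if its output satisfies both inequalities.

The algorithm guesses the largest cost $M$ and the total cost $B$ of an optimal partition. Controlling both allows the same algorithm to handle $\lambda>0$.

> **Algorithm 1: SampleCover**
>
> For each pair $M,B\in\{2^jL/m: 0\le j\le\lceil3\log_2m\rceil\}$, set $R=V$ and all $A_i=\emptyset$. Repeat the following phase until $R=\emptyset$.
> 1. Set $N=|R|$.
> 2. For $i=1,\dots,m$: call $\mathrm{SML}(f_i,R,w,\min\{M,2Bw/N\})$ for $w=1,\dots,|R|$. Let $S_i$ be the output for the largest successful $w$, or $\emptyset$ if there is none. Move $S_i$ from $R$ to $A_i$.
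> 3. If $|R|>5N/6$, abandon this pair $M,B$.
>
> Output the best partition found, or an arbitrary one if none was found.

**Theorem 1.** *SampleCover runs in polynomial time and achieves factor $O(\sqrt{n/\log n})$ for heterogeneous SLB. The same bound holds for (1), uniformly in $\lambda\in[0,1]$.*

At $\lambda=0$ this matches the lower bound of [2].

## 3 General Submodular Partitioning ($0<\lambda<1$)

The statements in this section also hold at $\lambda=0$ and $\lambda=1$.

### 3.1 Hardness and Approximation Algorithms for Few Blocks

We replace $\Phi_\lambda$ in (1) by an arbitrary *symmetric norm* $\Phi$ on $\mathbb R^m$. This means a norm that is invariant under permutations and sign changes of the coordinates. We scale it so that $\Phi(1,\dots,1)=1$ and assume that it can be evaluated. Such a norm is monotone on nonnegative vectors, and there it satisfies
$$
\tfrac1m\textstyle\sum_i y_i\le\Phi(y)\le\max_i y_i. \tag{4}
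$$
In particular, (3) remains valid.

A *uniform coupling* is a random vector $U=(U_1,\dots,U_m)$ in which each $U_i$ is uniform on $[0,1]$. The coordinates may be arbitrarily dependent. Define
$$
\kappa(\Phi)=\inf\{c:\ \text{some uniform coupling has }\Phi(U)\le c\text{ almost surely}\},
\qquad \rho(\Phi)=m\,\kappa(\Phi).
$$
By (4), $1/2\le\kappa(\Phi)\le1$. We first show that $\rho(\Phi)$ cannot be beaten.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds for all sufficiently large $n$. If $2\le m\le c_\epsilon\ln n$ and $\Phi$ is a symmetric norm on $\mathbb R^m$, then no algorithm making at most $e^{\sqrt n}$ queries achieves factor $(1-\epsilon)\rho(\Phi)$.*

**BudgetRound:** Fix an optimal solution $x$ of (2). Let $\mathcal C_i$ be the chain consisting of $\emptyset$ and the level sets $\{v:x_i(v)\ge\theta\}$ for $0<\theta\le1$. For a budget $y\ge0$, let $C_i(y)$ be the largest member of $\mathcal C_i$ whose $f_i$-cost is at most $y$. Put
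$$
u_i(y)=\max\{x_i(v):v\notin C_i(y)\},\qquad \max\emptyset=0.
$$
Call a budget vector $(y_1,\dots,y_m)$ *feasible* if $\sum_iu_i(y_i)<1$. The sets $C_i(y_i)$ then cover $V$, because an uncovered item $v$ would have $\sum_ix_i(v)<1$. This cover has objective value at most $\Phi(y)$.

> **Algorithm 2: BudgetRound**
> 1. Solve (2), and form a list $\mathcal Y$ of budget vectors as specified below.
> 2. For each $y\in\mathcal Y$, use minimum-cost bipartite matching to permute its entries so as to minimize $\sum_iu_i(y_i)$.
> 3. Among the resulting feasible vectors, choose one of least norm. Output the sets $C_i(y_i)$.

Given $\epsilon>0$, let $K=\lceil9/\epsilon\rceil$ and $L'=(1+1/K)L$. The *grid list* consists of all sorted vectors with entries in $\{0,L'/K,2L'/K,\dots,L'\}$. It has at most $(m+1)^K$ members.

**Theorem 3.** *Fix $\epsilon>0$. For all $n$, $m$ and every symmetric norm $\Phi$, BudgetRound with the grid list achieves factor $(1+\epsilon)\rho(\Phi)$. It is deterministic and runs in time polynomial in $n$ and $m$.*

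The algorithm does not need to know $\rho(\Phi)$ or a good coupling. Next we evaluate $\rho$.

**Theorem 4.** *For every $m\ge2$ and $\lambda\in[0,1]$,*
$$
\max\Big\{\frac m{1+\lambda},\ m-\lambda(m-1)\Big\}\ \le\ \rho(\Phi_\lambda)\ \le\ \min_{s\in\{0,\dots,m\}}\max\{s,\ m-\lambda s\}\ \le\ \frac{m+\lambda}{1+\lambda}. \tag{5}
$$
*The upper bounds in (5) are achieved in deterministic polynomial time, with no loss of $1+\epsilon$. Moreover:*

1. *If $m/(1+\lambda)$ is an integer, then $\rho(\Phi_\lambda)=m/(1+\lambda)$.*
2. *If $\lambda\le1/(m-1)$, then $\rho(\Phi_\lambda)=m-\lambda(m-1)$.*
3. *For the $\ell_p$ norm with $1\le p<\infty$, we have $\rho=m/\min\{m,p+1\}^{1/p}$.*

The two ends of (5) differ by at most $1/2$. The right end is strictly less than $m$ for every $\lambda>0$.

### 3.2 Hardness and Approximation Algorithms for Many Blocks

**CappedCover:** When $m$ is much larger than $\log n$, greedy set cover gives a small average cost. To control the largest cost as well, we first delete the expensive level sets. Let $\Gamma=\{f_i(C):1\le i\le m,\ C\in\mathcal C_i\}$, so that $|\Gamma|\le mn+1$.

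> **Algorithm 3: CappedCover**
> 1. Solve (2).
> 2. For each $M\in\Gamma$, take the sets $C\in\mathcal C_i$ with $f_i(C)\le M$, over all $i$, with weights $f_i(C)$. If they cover $V$, run greedy weighted set cover, and let $A_i$ be the largest set chosen from $\mathcal C_i$ (or $\emptyset$).
> 3. Output the best cover found.

**Theorem 5.** *CappedCover is a deterministic polynomial-time algorithm for (1) with factor $\big(\sqrt{\bar\lambda m}+\sqrt{\lambda H_n}\big)^2$.*

Together, the three algorithms are optimal in every regime.

**Theorem 6.** *Let $2\le m\le n$ and $\lambda\in[0,1]$, where both may depend on $n$. Put*
$$\mathcal R=\min\big\{m,\ \bar\lambda m+\ln n,\ \sqrt{n/\ln n}\big\}.$$

1. *A polynomial-time algorithm achieves factor $O(\mathcal R)$ for (1). Conversely, for every $d\ge1$ there is $c'_d>0$ such that, for large $n$, no algorithm making at most $n^d$ queries achieves factor $c'_d\mathcal R$.*
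2. *Suppose $\bar\lambda m=\omega(\log n)$ and $m=o(\sqrt{n/\log n})$. Then factor $(1+o(1))\bar\lambda m$ is achievable in polynomial time. For every fixed $\epsilon\in(0,1)$, factor $(1-\epsilon)\bar\lambda m$ is not achievable with polynomially many queries.*

Thus, for fixed $0<\lambda<1$, the optimal factor has three regimes. It is about $m/(1+\lambda)$ for $m\ll\log n$, and about $(1-\lambda)m$ for $\log n\ll m\ll\sqrt{n/\log n}$. For larger $m$ it is $\Theta(\sqrt{n/\log n})$.

## 4 Conclusions

We determined the approximability of mixed robust/average submodular load balancing up to a constant for all $m\le n$ and all $\lambda$, and we found the leading constant in two regimes. For few blocks, one coupling problem gives both the algorithm and, through its dual, the hard instances.

We leave open a closed form for $\rho(\Phi_\lambda)$ when the bounds in (5) differ. We also leave open the leading constants for the mixed objective when $m=\Theta(\log n)$ or $m=\Omega(\sqrt{n/\log n})$. Our algorithms solve the relaxation (2), and we make no claim about their practical scalability. The maximization problem of [1] is not addressed here.

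## Appendix

### Proof for Theorem 1

Each guess runs for $O(\log n)$ phases, so there are polynomially many calls to SML. Choose $\eta$ so that, with probability at least $1/2$, every call for which a witness $T$ exists succeeds. Assume that this happens.

Let $(O_1,\dots,O_m)$ be an optimal partition, with largest cost $M^*$ and total cost $B^*$. We have $L\le B^*\le m\,\mathrm{OPT}\le m^2L$ and $B^*/m\le M^*\le B^*$. Hence some guess satisfies $M^*\le M\le2M^*$ and $B^*\le B\le2B^*$. Consider a phase for this guess.

*Progress.* Let $R'$ be the set left at the end of the phase, and put $T_i=O_i\cap R'$. Then $T_i\subseteq R$ throughout the phase.

Suppose $T_i\ne\emptyset$ and $f_i(O_i)\le2B|T_i|/N$. Then $T_i$ is a witness for the call with $w=|T_i|$, so $|T_i|\le2|S_i|$. In every other case, $|T_i|\le Nf_i(O_i)/(2B)$. Summing over $i$ gives
$$
|R'|\le2(N-|R'|)+N/2.
$$
So $|R'|\le5N/6$, and the guess is not abandoned.

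*Cost.* Each $S_i$ has $f_i(S_i)\le\alpha(N)M$. The call that produced a nonempty $S_i$ had $w\le2|S_i|$, so also $f_i(S_i)\le4\alpha(N)B|S_i|/N$. The sets $S_i$ are disjoint, and therefore $\sum_if_i(S_i)\le4\alpha(N)B$.

Let $N_k\le(5/6)^kn$ be the value of $N$ in phase $k=0,1,\dots$. By subadditivity, the final objective value is at most
$$
\Big(\bar\lambda M+\frac{4\lambda B}m\Big)\sum_k\alpha(N_k)\le8\,\mathrm{OPT}\sum_k\alpha(N_k).
$$
The $N_k$ decrease geometrically. Hence the terms with $N_k\ge\sqrt n$ sum to $O(\sqrt{n/\log n})$, and the remaining terms sum to $O(n^{1/4})$. ∎

### Proof for Theorem 2

Write $\kappa=\kappa(\Phi)$. We first dualize the coupling problem.

**Lemma 7.** *Let $0<c<\kappa$, and let $K>1/(\kappa-c)$ be an integer. There are numbers $w_0\ge w_1\ge\dots\ge w_{mK}\ge0$ with $\sum_\ell w_\ell\le K/m$ such that*
$$
\sum_{i=1}^m w_{\lfloor Ky_i\rfloor}\ge1\qquad\text{whenever }y\ge0\text{ and }\Phi(y)\le c.
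$$

*Proof.* Let $\mathcal Z=\{z\in\mathbb Z_{\ge0}^m:\Phi(z)\le cK\}$. By (4), all entries of its members are at most $mK$. The set $\mathcal Z$ is closed under permuting entries and under decreasing them. Let $\nu_\ell(z)$ be the fraction of entries of $z$ equal to $\ell$. By the minimax theorem for finite games, one of the following holds:

- (a) Some distribution on $\mathcal Z$ has $\mathbb E\,\nu_\ell(z)\le1/K$ for all $\ell\in\{0,\dots,mK\}$.
- (b) Some probability vector $(\mu_0,\dots,\mu_{mK})$ has $\frac1m\sum_i\mu_{z_i}>1/K$ for all $z\in\mathcal Z$.

Suppose (a) holds. Draw $z$ and permute its entries uniformly at random. Set $Y_i=(z_i+\xi)/K$, where $\xi$ is independent of $z$ and uniform on $[0,1)$. Each $Y_i$ is nonnegative and has density at most $1$. Its distribution function $F$ is therefore continuous, and $F(t)\le t$ for $t\ge0$.

So $U_i=F(Y_i)$ defines a uniform coupling with $U\le Y$. This gives $\Phi(U)\le c+1/K<\kappa$, a contradiction.

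Hence (b) holds. Put $w_\ell=\frac Km\min_{\ell'\le\ell}\mu_{\ell'}$. This sequence is nonincreasing and sums to at most $K/m$. For each $z\in\mathcal Z$ there is $z'\le z$ with $\sum_iw_{z_i}=\frac Km\sum_i\mu_{z'_i}$. Since $z'\in\mathcal Z$, this sum exceeds $1$. Now take $z_i=\lfloor Ky_i\rfloor$. ∎

The next two lemmas restate the hiding argument of [2, 3] in the form we need.

**Lemma 8.** *Let $W\subseteq V$. Let $O\subseteq V$ be a random set that contains the items of $W$ independently, each with probability at most $\tau$. For an integer $a\ge1$ and $\delta\in(0,1]$, put $b=(1+\delta)\tau a$ and*
$$
g(S)=\tfrac1a\min\{|S\cap W|,\ a\},\qquad
g'(S)=\tfrac1a\min\{|S\cap W|,\ |(S\cap W)\setminus O|+b,\ a\}.
$$
*Both functions are normalized, monotone and submodular, and $g'(O)\le(1+\delta)\tau$. For each fixed $S$, we have $\Pr[g'(S)\ne g(S)]\le e^{-\delta^2\tau a/3}$. If $\tau=0$, this probability is zero.*

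*Proof.* The function $ag'$ is the truncation at $a$ of
$$|(S\cap W)\setminus O|+\min\{|S\cap W\cap O|,\ b\}.$$
Sums and truncations preserve monotone submodularity, which proves the claim for $g'$ and likewise for $g$. The middle term in the definition gives $g'(O)\le b/a$.

Fix $T\subseteq S\cap W$ of size $\min\{|S\cap W|,a\}$. If $g'(S)\ne g(S)$, then $|T\setminus O|+b<|T|$, that is, $|T\cap O|>b$. The mean of $|T\cap O|$ is at most $\tau a$, so the Chernoff bound applies. If $\tau=0$, then $T\cap O$ is almost surely empty. ∎

**Lemma 9.** *Let $(f_i)$ be a fixed instance with optimum at least $c_1>0$. Let $(f_i')$ be a random instance whose optimum is always at most $c_0$. Suppose $\Pr[f_i'(S)\ne f_i(S)]\le\eta$ for all $i$ and $S$. If $(Q+m)\eta<1/2$, then no algorithm making at most $Q$ queries achieves a factor smaller than $c_1/c_0$.*

*Proof.* Fix the random bits of the algorithm and run it on $(f_i)$. Its queries and its $m$ output blocks do not depend on $(f_i')$. With probability greater than $1/2$, the two instances agree on all of these sets. The run on $(f_i')$ is then identical, and its output costs at least $c_1$. By averaging, on some fixed instance $(f_i')$ this happens with probability greater than $1/2$ over the random bits. ∎

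*The construction.* Let
$$\delta=\epsilon/4,\qquad c=(1-\delta)\kappa,\qquad K=\lfloor2/\delta\rfloor+1,\qquad q=\lceil m/\delta\rceil.$$
Lemma 7 applies because $\kappa-c\ge\delta/2$. Put $j_\ell=\lfloor(q+m)w_\ell\rfloor$. These integers are nonincreasing in $\ell$. Rounding down loses less than $1$ per term, so
$$
\sum_ij_{\lfloor Ky_i\rfloor}\ge q\qquad\text{whenever }y\ge0\text{ and }\Phi(y)\le c. \tag{6}
$$

A *type* is a vector $t\in\mathbb Z_{\ge0}^m$ with $\sum_it_i=q$. The number of types is
$$
D\le\binom{q+m}m\le\big(e(2+1/\delta)\big)^m.
$$
Choose $c_\epsilon=1/\big(3\ln(e(2+1/\delta))\big)$, so that $D\le n^{1/3}$. Let $a=\lfloor n/(mD)\rfloor$. Give every item a type, in such a way that each type has at least $ma$ items.

Form a random partition $(O_1,\dots,O_m)$ by placing each item of type $t$ in $O_i$ with probability $t_i/q$, independently across items. Let $W_{i\ell}$ be the set of items whose type satisfies $t_i\le j_\ell$. Let $g_{i\ell}$ and $g'_{i\ell}$ be the functions of Lemma 8 for $W=W_{i\ell}$, $O=O_i$ and $\tau=j_\ell/q$. Define
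$$
f_i=\frac1K\sum_{\ell=0}^{mK}g_{i\ell},\qquad f_i'=\frac1K\sum_{\ell=0}^{mK}g'_{i\ell}.
$$

*The random instance has a cheap partition.* For every $i$,
$$
f_i'(O_i)\le\frac{1+\delta}{K}\sum_\ell\frac{j_\ell}q\le\frac{1+\delta}K\cdot\frac{q+m}q\cdot\frac Km\le\frac{(1+\delta)^2}m.
$$
By (4), its optimum is at most $(1+\delta)^2/m$.

*The fixed instance has no cheap partition.* Suppose a partition has costs $y_i=f_i(A_i)$ with $\Phi(y)\le c$. Put $z_i=\lfloor Ky_i\rfloor$. By (6), there is a type $t$ with $t_i\le j_{z_i}$ for all $i$.

Some block $A_i$ contains at least $a$ items of this type. These items belong to $W_{i\ell}$ for every $\ell\le z_i$. Thus $g_{i\ell}(A_i)=1$ for $\ell=0,\dots,z_i$, which gives $y_i\ge(z_i+1)/K>y_i$. This contradiction shows that the optimum exceeds $c$.

*The instances are hard to distinguish.* Each value of $\tau$ is either zero or at least $1/q$. By Lemma 8, we may take
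$$
\eta=(mK+1)\,e^{-\delta^2a/(3q)}=\exp\big(-\Omega_\epsilon(n^{2/3}/\log^2n)\big).
$$
For large $n$, Lemma 9 applies with $Q=e^{\sqrt n}$. It excludes every factor below
$$
\frac{mc}{(1+\delta)^2}=\frac{1-\delta}{(1+\delta)^2}\,\rho(\Phi)\ge(1-3\delta)\rho(\Phi)>(1-\epsilon)\rho(\Phi).\qquad∎
$$

### Proof for Theorem 3

**Lemma 10.** *Each $u_i$ is nonincreasing, and $\sum_i\int_0^\infty u_i(y)\,dy=L$. If $U$ is a uniform coupling and $L'>L$, then $L'U$ is feasible with positive probability.*

*Proof.* The set $C_i(y)$ grows with $y$, so $u_i$ is nonincreasing.

If $0<\theta\le u_i(y)$, the level set of $x_i$ at $\theta$ strictly contains $C_i(y)$, so it costs more than $y$. If $\theta>u_i(y)$, it is contained in $C_i(y)$, so it costs at most $y$. Hence $u_i(y)$ is the measure of the set of $\theta\in(0,1]$ whose level set costs more than $y$. Integrating over $y$ gives $\int_0^\infty u_i(y)\,dy=\tilde f_i(x_i)$, and these values sum to $L$. Finally,
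$$
\mathbb E\sum_iu_i(L'U_i)=\frac1{L'}\sum_i\int_0^{L'}u_i(y)\,dy\le\frac L{L'}<1.\qquad∎
$$

Take a uniform coupling with $\Phi(U)\le\kappa+1/K$ almost surely. By Lemma 10, some outcome satisfies this bound and makes $L'U$ feasible. Round each entry of $L'U$ up to a multiple of $L'/K$. The resulting vector $y$ is still feasible, and it is a permutation of a member of the grid list.

Since $\Phi$ is symmetric, the algorithm finds a feasible vector of norm at most
$$
\Phi(y)\le L'\Big(\kappa+\frac2K\Big)\le\Big(1+\frac1K\Big)\Big(1+\frac4K\Big)\kappa L\le(1+\epsilon)\kappa L.
$$
The second inequality uses $\kappa\ge1/2$. By (3), $\kappa L\le\rho(\Phi)\,\mathrm{OPT}$. The algorithm solves (2) and at most $(m+1)^K$ matching problems. ∎

### Proof for Theorem 4

*Upper bounds.* Fix $s\in\{0,\dots,m\}$ and let $k=m-s$. Choose a uniformly random set $I$ of $k$ indices and, independently, a uniform $\xi\in[0,1]$. Put
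$$
U_i=\frac{s+k\xi}m\quad(i\in I),\qquad U_i=\frac{s-s\xi}m\quad(i\notin I).
$$
Each $U_i$ is uniform on $[s/m,1]$ with probability $k/m$, and uniform on $[0,s/m]$ otherwise. So $U$ is a uniform coupling. Using $k^2-s^2=m(k-s)$, we get
$$
m\,\Phi_\lambda(U)\le s+\xi\big(\bar\lambda k+\lambda(k-s)\big)=s+\xi(k-\lambda s)\le\max\{s,\ m-\lambda s\}.
$$
For the last inequality in (5), take $s=\lfloor\frac{m+\lambda}{1+\lambda}\rfloor$. Then $s\ge\frac{m-1}{1+\lambda}$, and so $m-\lambda s\le\frac{m+\lambda}{1+\lambda}$.

*Achieving the upper bounds.* Run BudgetRound on the list of sorted vectors that have entries in $\Gamma$ (Section 3.2) and take at most two distinct values. This list has polynomial size.

Apply Lemma 10 to the coupling above. For each $L'>L$, it gives a feasible vector with at most two distinct values and with norm at most $(L'/m)\max\{s,m-\lambda s\}$. Rounding its entries down to $\Gamma$ changes none of the sets $C_i(y_i)$, so the vector stays feasible. The output of the algorithm therefore obeys this bound for every $L'>L$, and hence also for $L'=L$. Now apply (3).

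*Lower bounds.* Every uniform coupling has $\Phi_\lambda(U)\ge(\bar\lambda+\lambda/m)U_1$, and the essential supremum of $U_1$ is $1$. Hence $\rho(\Phi_\lambda)\ge m-\lambda(m-1)$. This also settles the case $\lambda=0$.

Now let $\lambda>0$ and $p=1/\lambda\ge1$. Suppose $\Phi_\lambda(U)\le c$ almost surely, where we may assume $0<c<1$. Put $r_i=(c-U_i)_+$, $h_i=(U_i-c)_+$ and $h=\max_ih_i$. We claim that, almost surely,
$$
\sum_ir_i^p\ge p^{p+1}\sum_ih_i^p. \tag{7}
$$
This is clear if $h=0$. Otherwise $\max_iU_i=c+h$, and $\Phi_\lambda(U)\le c$ is equivalent to
$$
\sum_i\big(r_i-h_i-(p-1)h\big)\ge0. \tag{8}
$$
Both (7) and (8) are homogeneous, so we may rescale to $h=1$. It then suffices to show that, for each $i$,
$$
r_i^p-p^{p+1}h_i^p\ge p^p\big(r_i-h_i-(p-1)\big).
$$
If $h_i=0$, this says that the convex function $r^p$ lies above its tangent at $r=p$. If $h_i>0$, then $r_i=0$ and $h_i\le1$, and the inequality follows from $ph_i^p\le ph_i\le h_i+p-1$. This proves (7).

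We have $\mathbb E\,r_i^p=c^{p+1}/(p+1)$ and $\mathbb E\,h_i^p=(1-c)^{p+1}/(p+1)$. Taking expectations in (7) gives $c\ge p(1-c)$, that is, $c\ge1/(1+\lambda)$. This completes the proof of (5).

*Exact values.* Items 1 and 2 follow from (5) with $s=m/(1+\lambda)$ and $s=m-1$, respectively.

For item 3, let $p\ge1$ be arbitrary and $\Phi(y)^p=\frac1m\sum_i|y_i|^p$. Every uniform coupling satisfies $\mathbb E\,\Phi(U)^p=1/(p+1)$ and $\Phi(U)^p\ge U_1^p/m$. So $\kappa^p\ge1/\min\{m,p+1\}$.

For the converse we use a theorem of Wang and Wang [12]. It states that if a distribution on $[0,1]$ has a nonincreasing density and mean at least $1/m$, then there are $m$ random variables with that distribution whose sum is constant.

Let $p'=\min\{p,m-1\}\ge1$. The $p'$-th power of a uniform variable has a nonincreasing density and mean $1/(p'+1)\ge1/m$. So some uniform coupling satisfies
$$
\frac1m\sum_iU_i^p\le\frac1m\sum_iU_i^{p'}=\frac1{p'+1}=\frac1{\min\{m,p+1\}}.\qquad∎
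$$

### Proof for Theorem 5

Fix $\gamma>0$ and put $M=(1+\gamma)L$. Rounding $M$ down to $\Gamma$ does not change the family of level sets of cost at most $M$, so the algorithm considers this family. By Lemma 10,
$$\sum_iu_i(M)\le \frac LM=\frac1{1+\gamma}.$$

The family contains the level set of $x_i$ at every $\theta\in(u_i(M),1]$. Take each such set fractionally, with coefficient equal to the measure of the thresholds that produce it. The total cost is at most $L$. Each item $v$ is covered to the extent
$$
\sum_i\big(x_i(v)-u_i(M)\big)_+\ge1-\frac1{1+\gamma}=\frac\gamma{1+\gamma}.
$$
After scaling, we obtain a fractional set cover of cost at most $(1+1/\gamma)L$.

The greedy cover costs at most $H_n$ times the fractional optimum [13]. Each $\mathcal C_i$ is a chain, so keeping only its largest chosen member preserves the cover. Therefore
$$\max_if_i(A_i)\le(1+\gamma)L,\qquad \sum_if_i(A_i)\le H_n(1+1/\gamma)L.$$
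By (3), the approximation factor is at most $(1+\gamma)\bar\lambda m+(1+1/\gamma)\lambda H_n$. This holds for every $\gamma>0$, and the infimum over $\gamma$ is $(\sqrt{\bar\lambda m}+\sqrt{\lambda H_n})^2$. ∎

### Proof for Theorem 6

The upper bound in item 1 follows from Theorems 1, 4 and 5. The upper bound in item 2 follows from Theorem 5. For the lower bounds we use two families of instances.

*First family.* This is a variant of the SLB instances in [1, 2]. Let $1\le r\le m$ and $a=\lfloor n/r\rfloor$. Place the items independently and uniformly in $O_1,\dots,O_r$. For $i\le r$, let $f_i$ and $f_i'$ be the functions of Lemma 8 with $W=V$, $O=O_i$ and $\tau=1/r$. For $i>r$, let $f_i(S)=f_i'(S)=|S|$.

Every partition either uses a block $i>r$ or puts at least $a$ items in a block $i\le r$. So the optimum for $(f_i)$ is at least $\bar\lambda+\lambda/m$. The optimum for $(f_i')$ is at most $(1+\delta)(\bar\lambda/r+\lambda/m)$. Lemma 9 therefore excludes every factor below
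$$
\frac{\bar\lambda m+\lambda}{(1+\delta)(\bar\lambda m/r+\lambda)},
\qquad\text{provided that }(Q+m)\,e^{-\delta^2a/(3r)}<\tfrac12. \tag{9}
$$

For item 2, take $r=m$ and $\delta=\epsilon$. The exponential in (9) is $n^{-\omega(1)}$, and the ratio exceeds $(1-\epsilon)\bar\lambda m$. This proves item 2.

For item 1, take $\delta=1$ and
$$r=\min\Big\{m,\ \Big\lfloor\sqrt{n/(6(d+2)\ln n)}\Big\rfloor\Big\}.$$
Since $a\ge n/(2r)$, the exponential in (9) is at most $n^{-d-2}$. The ratio is at least $\frac14\min\{\bar\lambda m,r\}$. This gives the lower bound
$$
\Omega_d\big(\min\{\bar\lambda m,\ \sqrt{n/\ln n}\}\big). \tag{10}
$$

*Second family.* Let $r=\min\{m,\lfloor c_{1/2}\ln n\rfloor\}$, with $c_{1/2}$ from Theorem 2. For large $n$ we have $r\ge2$. Restrict $\Phi_\lambda$ to the first $r$ coordinates and rescale it to a symmetric norm $\Psi$ on $\mathbb R^r$. Then $\rho(\Psi)\ge r/2$.

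On the first $r$ blocks, use the instances from the proof of Theorem 2 for $\Psi$ and $\epsilon=1/2$. Give every other block the cost $m|S|$. A partition that uses one of these other blocks has objective value at least $1$, so the lower bound on the fixed instance still holds. Both optimum bounds are rescaled by the same constant, which is at most $1$. Lemma 9 thus excludes the factor $r/4$, which gives the lower bound
$$
\Omega(\min\{m,\ \ln n\}). \tag{11}
$$

If $\bar\lambda m\ge\ln n$, the minimum in (10) is at least $\mathcal R/2$. Otherwise the minimum in (11) is at least $\mathcal R/2$. ∎
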